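\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\bm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\as}{\stackrel{a.s.}{\longrightarrow}}

\begin{document}

\title{A short proof of consistency for truncated least squares\\
in functional linear regression with scalar response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In functional linear regression, least square estimators computed on
sub-spaces of growing dimension may diverge. Ghiglietti, Ieva, Paganoni and
Aletti showed that projecting them on a suitable number of principal
components restores consistency. We give a short, self-contained proof of
this result, based on an explicit rule: keep the components whose variance is
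at least the variance left out of the sub-space. One chain of inequalities
then controls the bias, and eigenvalues in different dimensions never have to
be compared. The rule does not depend on the unknown regression function.
\end{abstract}

\noindent\textbf{Keywords:} Functional regression, Principal components,
Strong consistency

\section{Introduction}

Many regression problems have a curve as explanatory variable and a number as
response. Familiar examples are the prediction of a chemical concentration
from a spectrum, and of yearly rainfall from a temperature profile (see
\cite{RS}). The usual model is
\begin{equation}\label{eq:model}
y_i=\int_T x_i(t)\beta(t)\,dt+\epsilon_i,\qquad i=1,\dots,n.
\end{equation}
Since recovering $\beta$ is an ill-posed problem, the curves are represented
in a sub-space of finite dimension $d$, where least squares can be applied.
The resulting estimator has an asymptotic bias, which may be unbounded in $d$.

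The main result of Ghiglietti, Ieva, Paganoni and Aletti
\cite[Subsection~4.2]{GIPA} is that the estimator becomes strongly consistent
once it is projected on the first $k_d$ principal components in the sub-space,
for a suitable $k_d\to\infty$. Their proof, the only one we know for this
estimator, computes the bias along each component, bounds these coefficients
separately and sums the bounds. It applies Cauchy's interlacing theorem twice
to reach a constant free of $d$, and then lets $k_d$ grow at a speed that
depends on $\beta$. Two further facts are used there without proof: that the
truncations of $\beta$ converge although the basis changes with $d$, and that
$d$ can grow with $n$ while preserving almost sure convergence.

In this work we truncate by the size of the eigenvalues, using as threshold the
variance left out of the sub-space. The same quantity then appears at both ends
of the bias estimate and cancels, so that the single line~\eqref{eq:chain}
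replaces the coordinate computation, the interlacing theorem and the selection
of a slow sequence. We also prove the two further facts, in a paragraph each.
No assumption is added.

The ideas are adapted from the theory of deterministic ill-posed problems.
There, the divergence of projected least squares is due to Seidman \cite{Sei},
and it is classical to tie the amount of regularization to the discretization
error (see \cite{PV}, and \cite[Theorem~4 and Lemma~14]{Kin} for a related
criterion without truncation). Weak compactness arguments like the one below
are also customary in that field \cite{EHN}. None of these results is used as
an ingredient. In statistics, estimators built on \emph{empirical} principal
components are studied, under additional moment or spectral conditions, in
\cite{CFS,HK,LHK}, among others; \cite{LHK} measures the accuracy of a
sub-space by the variance it leaves out. Here, as in \cite{GIPA}, the principal
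components are those of the population.

Section~\ref{sec:model} fixes the setting and Section~\ref{sec:finite} treats
a sub-space of fixed dimension. The theorem is stated and proved in
Section~\ref{sec:large}. Appendixes~\ref{app:levels} and~\ref{app:centered},
which the proof does not need, cover the variants considered in \cite{GIPA}.

\section{Model setting and least square estimation}\label{sec:model}

Let $T\subset\mathbb R$ be compact, and write $\ip{\cdot}{\cdot}$ and
$\|\cdot\|$ for the inner product and norm of $L^2(T)$. In~\eqref{eq:model},
$\beta\in L^2(T)$ is deterministic and the $x_i$ are i.i.d.\ copies of a random
element $X$ of $L^2(T)$ with $\E[X]=0$ and $\E[\|X\|^2]<\infty$. The sequence
$(\epsilon_i)$ is independent of $(x_i)$, and its terms have mean zero and
variance $\sigma^2$.

Let $S$ be the closed linear span of the support of $X$, and put
\[
q(u):=\E[\ip{X}{u}^2],\qquad u\in L^2(T).
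\]
Then $q(u)=0$ if and only if $u\in S^\perp$, since both conditions say that the
support of $X$ is orthogonal to $u$. Following \cite{GIPA}, a sub-space is
called \emph{identifiable} if it meets $S^\perp$ only in $0$, that is, if $q$
is positive on its non-zero elements.

Fix an orthonormal sequence $\{\varphi_j;j\ge1\}$ whose closed span $D$ is
identifiable; this is automatic when $D\subseteq S$. Let $D_d$ be the span of
$\varphi_1,\dots,\varphi_d$ and $P_d$ the orthogonal projection on $D_d$. The
least square estimator on $D_d$ is
\[
\widehat\beta_n^{D_d}:=\arg\min_{b\in D_d}\sum_{i=1}^n(y_i-\ip{x_i}{b})^2 .
\]
It involves the curves only through their reconstructions $P_dx_i$, which are
taken to be available, as in \cite{GIPA}.

\section{Properties of the estimator in finite sub-spaces}\label{sec:finite}

For fixed $d$ this is ordinary regression with omitted variables. Let
$\bm x_i,\bm b\in\mathbb R^d$ be the coordinates of $P_dx_i$ and $b$. The normal
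equations read
\begin{equation}\label{eq:normal}
\Big(\frac1n\sum_{i=1}^n\bm x_i\bm x_i^T\Big)\bm b
=\frac1n\sum_{i=1}^n\bm x_i\ip{x_i}{\beta}+\frac1n\sum_{i=1}^n\bm x_i\epsilon_i .
\end{equation}
By the strong law of large numbers, the first two averages tend a.s.\ to their
expectations, and $\E[\bm x_1\bm x_1^T]$ is invertible by identifiability. The
third tends a.s.\ to $0$, because averages of centered, uncorrelated variables
with bounded variances do so \cite[Theorem~5.1.2]{Chu}, and
$\E[\epsilon_i\epsilon_l\bm x_i\bm x_l^T]
=\E[\epsilon_i\epsilon_l]\E[\bm x_i]\E[\bm x_l]^T=0$ for $i\ne l$.
Hence, almost surely, $\widehat\beta_n^{D_d}$ is unique for large $n$ and
converges to the element $b_d\in D_d$ determined by
\begin{equation}\label{eq:population}
\E[\ip{X}{u}\ip{X}{\beta-b_d}]=0\qquad\text{for all }u\in D_d .
\end{equation}

The asymptotic bias is $\gamma^d:=b_d-P_d\beta$.
Equation~\eqref{eq:population} says that the random variable
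$\ip{X}{\gamma^d}$ is the orthogonal projection, in mean square, of
$\ip{X}{\beta-P_d\beta}$ on $\{\ip{X}{u};u\in D_d\}$. A projection does not
increase the norm, so
\begin{equation}\label{eq:contraction}
q(\gamma^d)\le q(\beta-P_d\beta).
\end{equation}

\section{Estimation in sub-spaces of increasing dimension}\label{sec:large}

\subsection{Instability without truncation}

Inequality~\eqref{eq:contraction} does not prevent $\|\gamma^d\|$ from
diverging. As motivation, here is a simplified form of the block example in
\cite[Subsection~4.1]{GIPA}. With independent standard normal variables
$U_m,V_m$, take
\[
X=\sum_{m\ge1}\Big(\frac{U_m}{m^3}\,\varphi_{2m-1}
+\frac{U_m+V_m}{m}\,\varphi_{2m}\Big),
\qquad \beta=\sum_{m\ge1}\frac{\varphi_{2m}}{m},
\]
so that $\beta\in D=S$. For $d=2m-1$, we have to project
$\ip{X}{\beta-P_d\beta}=\sum_{j\ge m}j^{-2}(U_j+V_j)$ on the span of
$U_1,\dots,U_m,V_1,\dots,V_{m-1}$. The result is
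$m^{-2}U_m=\ip{X}{m\varphi_d}$, and thus $\|\gamma^{2m-1}\|=m$.

\subsection{Principal components and consistency}

We work under the two conditions of \cite{GIPA}:
\begin{itemize}
\item[(i)] $\beta=\beta^D+\beta^{S^\perp}$, with $\beta^D\in D$ and
$\beta^{S^\perp}\in S^\perp$;
\item[(ii)] $D\subseteq S$.
\end{itemize}
Let $\psi^d_1,\dots,\psi^d_d$ be a Karhunen--Lo\`eve basis of $P_dX$, with
eigenvalues $\lambda_1^d\ge\dots\ge\lambda_d^d>0$. In other words, it is an
orthonormal basis of $D_d$ in which
\begin{equation}\label{eq:diagonal}
q(u)=\sum_{i=1}^d\lambda_i^d\ip{u}{\psi_i^d}^2,\qquad u\in D_d .
\end{equation}
Let $Q_{d,k}$ be the orthogonal projection on the span of
$\psi_1^d,\dots,\psi_k^d$, with $Q_{d,0}=0$. The estimator of \cite{GIPA} is
$\widetilde\beta_n^{d,k}:=Q_{d,k}\widehat\beta_n^{D_d}$. By
Section~\ref{sec:finite}, as $n\to\infty$,
\begin{equation}\label{eq:fixed}
\widetilde\beta_n^{d,k}\ \as\ Q_{d,k}b_d=Q_{d,k}\beta+Q_{d,k}\gamma^d .
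\end{equation}
We choose the number of components by the rule
\begin{equation}\label{eq:rule}
\tau_d:=\sum_{j>d}q(\varphi_j),\qquad
k_d:=\#\{i\le d:\lambda_i^d\ge\tau_d\},
\end{equation}
and write $Q_d:=Q_{d,k_d}$. Here $\tau_d>0$ by identifiability, and
$\tau_d\to0$ because $\sum_jq(\varphi_j)\le\E[\|X\|^2]$.

\begin{thm}\label{thm:main}
Assume \textup{(i)} and \textup{(ii)}, and define $k_d$ by~\eqref{eq:rule}.
\begin{itemize}
\item[\textup{(a)}] The bias vanishes:
$\|Q_d\gamma^d\|\le\|\beta^D-P_d\beta\|\to0$ as $d\to\infty$.
\item[\textup{(b)}] We have $k_d\to\infty$ and $Q_d\beta\to\beta^D$. Hence
$\lim_{d}\lim_{n}\widetilde\beta_n^{d,k_d}=\beta^D$ a.s.
\item[\textup{(c)}] There is a deterministic sequence $d_n\to\infty$, with
$d_n\le n$, such that
\[
\widetilde\beta_n^{d_n,k_{d_n}}\ \as\ \beta^D\qquad\text{in }L^2(T).
\]
In particular
$\|\widetilde\beta_n^{d_n,k_{d_n}}-\beta\|\to\|\beta^{S^\perp}\|$ a.s., and
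this limit is $0$ when $\beta\in D$.
\end{itemize}
\end{thm}

\begin{proof}
The component $\beta^{S^\perp}$ affects neither the responses nor $P_d\beta$,
so we may suppose that $\beta=\beta^D$.

\smallskip
(a) \emph{The retained components.} We have
\begin{equation}\label{eq:chain}
\tau_d\|Q_d\gamma^d\|^2\ \le\ q(\gamma^d)\ \le\ q(\beta-P_d\beta)\ \le\
\tau_d\|\beta-P_d\beta\|^2 .
\end{equation}
The first inequality follows from~\eqref{eq:diagonal}, as the retained
eigenvalues are at least $\tau_d$. The second is~\eqref{eq:contraction}. The
third is the Cauchy--Schwarz inequality for
$\sum_{j>d}\ip{X}{\varphi_j}\ip{\beta}{\varphi_j}$. Now divide by $\tau_d$.

\smallskip
(b) \emph{The discarded components.} Fix $g\in D$ and let $u_d:=(P_d-Q_d)g$ be
its orthogonal projection on the discarded eigenfunctions. Then
$\|u_d\|\le\|g\|$, and $q(u_d)\le\tau_d\|g\|^2\to0$ by~\eqref{eq:diagonal}. If a
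subsequence of $(u_d)$ converges weakly to $u\in D$, then
$\ip{X}{u_d}\to\ip{X}{u}$ pointwise along it, so Fatou's lemma gives $q(u)=0$,
that is, $u=0$. The bounded sequence $(u_d)$ therefore tends weakly to $0$, and
\[
\|u_d\|^2=\ip{u_d}{g}\to0 .
\]
Thus $Q_dg=P_dg-u_d\to g$ for every $g\in D$. In particular $Q_d\beta\to\beta$,
and $k_d=\sum_{j\ge1}\|Q_d\varphi_j\|^2\to\infty$ because each term tends
to $1$. Together with (a) and~\eqref{eq:fixed}, this gives $Q_db_d\to\beta$.

\smallskip
(c) \emph{Letting $d$ grow with $n$.} Put
$e_{n,d}:=\|\widehat\beta_n^{D_d}-b_d\|$, with $e_{n,d}:=\infty$ if the
minimizer is not unique. Since $e_{n,d}\to0$ a.s.\ for each $d$, there are
positive integers $N_1<N_2<\cdots$ such that
\[
\bm P\Big(\sup_{n\ge N_d}e_{n,d}>1/d\Big)\le2^{-d}.
\]
Set $d_n:=d$ for $N_d\le n<N_{d+1}$, and $d_n:=1$ for $n<N_1$. By the
Borel--Cantelli lemma, almost surely $e_{n,d_n}\le1/d_n$ for all large $n$. For
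these $n$ the estimator is well defined, and
\[
\|\widetilde\beta_n^{d_n,k_{d_n}}-\beta\|
\le 1/d_n+\|Q_{d_n}b_{d_n}-\beta\|\to0. \qedhere
\]
\end{proof}

\begin{rem}
After its first sentence, the proof uses (ii) only through the identifiability
of $D$. Since the estimator does not depend on $\beta^{S^\perp}$, its
convergence to $\beta^D$ in (b) and (c) holds for every identifiable $D$
satisfying (i), even when $D\not\subseteq S$.
\end{rem}

\begin{rem}
The sequence $k_d$ depends only on the covariance of $X$ and on the sub-spaces.
The sequence $d_n$ may depend on the whole model and, as in \cite{GIPA}, no
rate is claimed for it.
\end{rem}

\appendix
\section{Other truncation levels}\label{app:levels}

The bound (4.5) of \cite{GIPA} is
$\|Q_{d,k}\gamma^d\|^2\le k(\lambda_{max}/\lambda_k^k)\|\beta^D-P_d\beta\|^2$,
where $\lambda_{max}=\sup_{\|u\|=1}q(u)$. Any $k=k_d\to\infty$ with $k_d\le d$
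for which the right-hand side tends to $0$ is admitted there. The argument
above covers these sequences too.

Let $1\le k\le d$. The space $D_k$ contains a unit vector $v$ orthogonal to
$\psi_1^d,\dots,\psi_{k-1}^d$, so $\lambda_k^k\le q(v)\le\lambda_k^d$
by~\eqref{eq:diagonal}; this is the usual min--max argument. As
in~\eqref{eq:chain},
\[
\lambda_k^k\|Q_{d,k}\gamma^d\|^2\le q(\gamma^d)
\le\lambda_{max}\|\beta^D-P_d\beta\|^2,
\]
which is the bound of \cite{GIPA} without the factor $k$. Moreover, the
eigenvalues $\lambda_i^d$ have sum at most $\E[\|X\|^2]$, so those with $i>k$
are at most $\E[\|X\|^2]/k$. Step (b) therefore applies with
$\E[\|X\|^2]/k_d$ in place of $\tau_d$, and step (c) is unchanged.

\section{Centered data}\label{app:centered}

When the model has an intercept or $\E[X]\neq0$, the estimator is computed from
empirically centered data \cite[Remark~2.1]{GIPA}. These data do not change if
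we remove the intercept and replace $X$ by $X-\E[X]$, so we do this, and define
$S$ and $q$ from the centered process. Centering subtracts from the three
averages in~\eqref{eq:normal} the products of sample means
$\bar{\bm x}_n\bar{\bm x}_n^T$, $\bar{\bm x}_n\ip{\bar x_n}{\beta}$ and
$\bar{\bm x}_n\bar\epsilon_n$. The first two tend a.s.\ to $0$ by the strong
law. So does the third: $\bar{\bm x}_n=o(n^{-1/4})$ a.s.\ by the law of the
iterated logarithm, while
$|\bar\epsilon_n|\le n^{1/4}\sum_{i\ge1}i^{-5/4}|\epsilon_i|$ and the series
has finite mean. The limit $b_d$ is thus the same, and Theorem~\ref{thm:main}
follows as before.

\end{document}
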